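# A Proof of the Saddle-Point Theorem in Multiobjective Programming without Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that, under Slater's constraint qualification, a proper solution of a cone-convex multiobjective program yields a saddle point of the vector-valued Lagrangian function. The duality theorem follows. Properness is understood in the sense of Benson, and the constraints take values in a finite-dimensional space. The proof uses neither weights on the objectives nor the scalar multiplier theorem. It is valid for any pointed convex ordering cone in a topological vector space. An example shows that the theorem fails with the weaker definition of properness printed in Luc's paper of 1984.

**Key Words.** Lagrangian functions, saddle points, proper solutions, Slater's constraint qualification, convex cones, dual functions.

## 1. Introduction

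Let $X\subset R^n$ be a convex set, $M$ a pointed convex cone in a real topological vector space $Z$, and $N$ a closed convex cone in $R^m$. The reader may take $Z=R^k$. Let $f:X\to Z$ be $M$-convex, and let $g:X\to R^m$ be $N$-convex. Call $x\in X$ feasible if $g(x)\in -N$. Problem P asks for a feasible point $x_0$ such that no feasible $x$ satisfies

$$f(x)\in f(x_0)-M,\qquad f(x)\ne f(x_0).$$

Fix a nonzero vector $e\in M$. The saddle-point theorem of Luc (Ref. 1, Theorem 3.2), which follows the work of Tanino and Sawaragi (Ref. 2), concerns the function

$$f(x)+\langle\lambda,g(x)\rangle e,\qquad x\in X,\ \lambda\in N^*.$$

It asserts, for $Z=R^k$ and under Slater's constraint qualification, that every proper solution to Problem P is the first component of a saddle point. One qualification is necessary. The definition of properness printed in Ref. 1 omits a conical hull, and with that wording the theorem is false (Example 3.1). We use the standard definition, which covers every case to which the proof in Ref. 1 applies (Remark 3.1).

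The proofs of this theorem known to us proceed by scalarization (Refs. 1–3; see Ref. 4 for set-valued problems). First, a separation theorem for two cones, resting on a compact base of $M$, gives a functional $\mu$, strictly positive on $M\setminus\{0\}$, such that $x_0$ minimizes $\langle\mu,f\rangle$ on the feasible set. Next, the scalar multiplier theorem, proved by another separation, gives $\lambda$. Finally, the scalar inequality is converted back to a vector statement. The two separations can be merged by enlarging $M$ in the manner of Henig (Ref. 5), but the base and the functional $\mu$ are still needed.

In this paper, we dispense with the base, with $\mu$, and with the scalar theorem. We obtain $\lambda$ directly from one application of a four-line lemma to a cone in $R^{1+m}$. No functional on $Z$ appears in the argument, so it applies even when no strictly positive continuous functional exists.

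The ingredients have earlier sources. The lemma is classical; it is the finite-dimensional case of a theorem of Klee (Ref. 6). The cone generated by the image of $(f,g)$, and the role of its closure in the existence of multipliers, belong to image-space analysis (Refs. 7 and 8). Close in spirit is the work of García-Castaño and Melguizo Padial (Ref. 9). For ordering cones with nonempty interior, they construct a set-valued multiplier from the same image. In their Theorem 5.1, they select a strictly positive functional when the graph of that multiplier has a bounded base. What we have not found in the literature is the restriction of the image cone to the direction $e$, together with the cancellation in Step 3 below, which replaces scalarization.

Section 2 contains the definitions and the lemma. The saddle-point theorem is proved in Section 3 and the duality theorem in Section 4. Section 5 compares the result with scalarization.

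## 2. Preliminaries

The assumptions on $X,Z,M,N,f,g,e$ made in Section 1 hold throughout. In Ref. 1, it is also assumed that $Z=R^k$, that $M$ is closed, that $X$ is compact, and that $f$ and $g$ are cone-continuous. We need none of this.

Cones contain the origin, and pointed means $M\cap(-M)=\{0\}$. For $y,z\in Z$, write $y\le z$ if $z-y\in M$. This is a partial order, and $\min A$ and $\max A$ denote the sets of minimal and maximal points of a set $A\subset Z$. The $M$-convexity of $f$ means that

$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x'),\qquad x,x'\in X,\ 0\le t\le1.$$

The $N$-convexity of $g$ is defined in the same way.

**Definition 2.1.** (*Ref. 10; see also Ref. 11*). A feasible point $x_0$ is a proper solution to Problem P if $Q\cap(-M)=\{0\}$, where

$$Q=\operatorname{cl}\{t(f(x)-f(x_0)+a):\ t>0,\ x\text{ feasible},\ a\in M\}.$$

**Definition 2.2.** Slater's constraint qualification holds if $g(\bar x)\in-\operatorname{int}N$ for some $\bar x\in X$.

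For a closed convex cone $E\subset R^d$, let

$$E^*=\{q\in R^d:\langle q,z\rangle\ge0\text{ for all }z\in E\}.$$

The only separation result that we use is the bipolar theorem (Ref. 12, Theorem 14.1):

$$w\notin E\quad\Longrightarrow\quad\langle q,w\rangle<0\ \text{ for some }q\in E^*.\tag{1}$$

One may take $q=c-w$, where $c$ is the point of $E$ nearest to $w$.

**Lemma 2.1.** Let $E$ be a closed convex cone in $R^d$. There is $p\in E^*$ such that $z\in E$ and $\langle p,z\rangle=0$ imply $-z\in E$.

**Proof.** Choose $p_1,\dots,p_r\in E^*$ with the same linear span as $E^*$, and let $p$ be their sum. If $z\in E$ and $\langle p,z\rangle=0$, then the nonnegative numbers $\langle p_i,z\rangle$ all vanish. Hence $-z$ is orthogonal to $E^*$, and $-z\in E$ by (1). □

## 3. Lagrangian Functions

For $\lambda\in N^*$, set $s_\lambda(u)=\langle\lambda,u\rangle e$. Three classes of multipliers $s:R^m\to Z$ are considered in Ref. 1:

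- the class $Y_e^+$ of the functions $s_\lambda$;
- the class $Y_1^+$ of linear functions with $s(N)\subset M$;
- the class $Y^+$ of continuous, positively homogeneous, $M$-convex functions such that $s(u)\le s(v)$ whenever $v-u\in N$.

Let $T$ be any one of them. We need only the following evident properties:

$$0\in T,\qquad s+s_\lambda\in T,\qquad s(-N)\subset-M\qquad(s\in T,\ \lambda\in N^*).\tag{2}$$

The Lagrangian function is

$$L(x,s)=f(x)+s(g(x)),\qquad x\in X,\ s\in T.$$

In Ref. 1, it is extended by $+\infty_M$ for $x\notin X$ and by $-\infty_M$ for $x\in X$, $s\notin T$. This changes neither the saddle points nor the maximal dual values.

**Definition 3.1.** A pair $(x_0,s_0)\in X\times T$ is a saddle point of $L$ if

$$L(x_0,s_0)\in\min\{L(x,s_0):x\in X\}\cap\max\{L(x_0,s):s\in T\}.$$

**Theorem 3.1.** Let $x_0$ be a proper solution to Problem P, and let Slater's constraint qualification hold. Then there is $\lambda\in N^*$ such that $\langle\lambda,g(x_0)\rangle=0$ and $(x_0,s_\lambda)$ is a saddle point of $L$.

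**Proof.** Subtracting a constant from $f$, we may assume that $f(x_0)=0$. Put

$$C=\{t(f(x)+a,\ g(x)+b):\ t>0,\ x\in X,\ a\in M,\ b\in N\},\qquad K=\operatorname{cl}C.$$

The choice $x=x_0$ shows that $M\times N\subset C$. By the convexity of $f$ and $g$, the sets $C$ and $K$ are convex cones. In particular, they are closed under addition.

*Step 1.* We show that

$$a\in M,\quad(-a,0)\in K\quad\Longrightarrow\quad a=0.\tag{3}$$

Let $(y_i,u_i)\in C$ converge to $(-a,0)$, using a net if $Z$ is not metrizable, and let $\epsilon>0$. The point

$$(y_i+\epsilon f(\bar x),\ u_i+\epsilon g(\bar x))$$

belongs to $C$, and its second component eventually lies in $-N$. It then arises from a feasible $x$, so its first component lies in $Q$. Passing to the limit in $i$ and then in $\epsilon$, we get $-a\in Q$. Properness gives $a=0$.

*Step 2.* The closed convex cone

$$E=\{(t,u)\in R\times R^m:(te,u)\in K\}$$

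contains $R_+\times N$. Thus, the vector $p=(\alpha,\lambda)$ given by Lemma 2.1 has $\alpha\ge0$ and $\lambda\in N^*$. If $\alpha=0$, the lemma with $z=(1,0)$ gives $(-e,0)\in K$, contrary to (3). We may therefore scale $p$ so that $\alpha=1$. Now $p$ is orthogonal to every vector $(-\langle\lambda,u\rangle,u)$, and the lemma yields

$$(-s_\lambda(u),u)\in K\quad\Longrightarrow\quad(s_\lambda(u),-u)\in K.\tag{4}$$

*Step 3.* Suppose that $L(x,s_\lambda)=-a$, with $x\in X$ and $a\in M$, and put $u=g(x)$. Then

$$(-s_\lambda(u),u)=(f(x)+a,\ g(x))\in K.$$

By (4),

$$(-a,0)=(f(x),g(x))+(s_\lambda(u),-u)\in K,$$

and (3) gives $a=0$. So $L(\cdot,s_\lambda)$ takes no value in $-M\setminus\{0\}$.

By (2), $L(x_0,s)=s(g(x_0))\in-M$ for every $s\in T$. Consequently, $L(x_0,s_\lambda)=0$, that is, $\langle\lambda,g(x_0)\rangle=0$. The last two statements about $L$ show that this value is minimal with respect to $x$ and maximal with respect to $s$. □

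**Remark 3.1.** The proof in Ref. 1 uses properness only to obtain $\mu\in\operatorname{int}M^*$ such that $x_0$ minimizes $\langle\mu,f\rangle$ on the feasible set. Such a $\mu$ is nonnegative on $Q$ and negative on $-M\setminus\{0\}$. Hence $x_0$ satisfies Definition 2.1, and Theorem 3.1 covers every case established there.

As printed, Definition 3.2 of Ref. 1 has only $t=1$ in the formula for $Q$. The next example shows that this must be corrected.

**Example 3.1.** Let $Z=R^2$, $X=[-1,1]^2$, $M=R_+^2$, $N=R_+$, $x_0=(0,0)$, and

$$f(\xi,\eta)=(\xi-\eta,\ \eta),\qquad g(\xi,\eta)=\xi^2-\eta.$$

All the standing assumptions of Ref. 1 hold, and $g(0,1)<0$. The feasible set $F$ is compact, so $f(F)+M$ is closed. This set meets $-M$ only at $0$, because $\xi^2\le\eta\le0$ forces $\xi=\eta=0$. Thus, $x_0$ satisfies the printed definition.

Every linear multiplier has the form $s(u)=u(\beta,\gamma)$, with $\beta,\gamma\ge0$, and $L(x_0,s)=0$. If $\gamma\ge1$, then

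$$L((0,1),s)=(-1-\beta,\ 1-\gamma)\in-M\setminus\{0\}.$$

If $\gamma<1$, take a small $\delta>0$, and put $r=\delta^2/(1-\gamma)$ and $x=(-\delta,-\gamma r)$. Then $x\in X$, $g(x)=r$, and

$$L(x,s)=(-\delta+(\beta+\gamma)r,\ 0)\in-M\setminus\{0\}.$$

So no linear multiplier forms a saddle point with $x_0$, however $e$ is chosen.

## 4. Dual Functions

The dual function and the set of maximal dual values are

$$D(s)=\min\{L(x,s):x\in X\},\qquad\Delta=\max\bigcup_{s\in T}D(s).$$

For completeness, we derive the duality theorem of Ref. 1 (Theorems 3.1 and 4.1 and Corollary 4.1 there). This part is the usual weak duality argument.

**Theorem 4.1.** For $(x_0,s_0)\in X\times T$, the following statements are equivalent:

- (a) $(x_0,s_0)$ is a saddle point of $L$;
- (b) $x_0$ is feasible and $f(x_0)\in D(s_0)$;
- (c) $x_0$ solves Problem P and $f(x_0)\in D(s_0)\cap\Delta$.

When they hold, $s_0(g(x_0))=0$.

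**Proof.** For feasible $x$ and $s\in T$, (2) gives $L(x,s)\le f(x)$. By the minimality of the points of $D(s)$, it follows that

$$x\text{ feasible},\quad z\in D(s),\quad f(x)\le z\quad\Longrightarrow\quad L(x,s)=f(x)=z.\tag{5}$$

Assume (b). By (5) with $s=s_0$ and $z=f(x_0)$, the point $x_0$ solves Problem P. By (5) with $x=x_0$, we have $f(x_0)\in\Delta$. This gives (c), which trivially implies (b). Making both choices in (5), we get $L(x_0,s_0)=f(x_0)$. Hence $s_0(g(x_0))=0$, and (a) follows, since $L(x_0,s)\le f(x_0)$ for all $s\in T$.

Assume (a). If $x_0$ were not feasible, (1) would give $\lambda\in N^*$ with $\langle\lambda,g(x_0)\rangle>0$. Then

$$L(x_0,s_0+s_\lambda)\in L(x_0,s_0)+(M\setminus\{0\}),$$

contrary to maximality. So $x_0$ is feasible, and $L(x_0,s_0)\le f(x_0)=L(x_0,0)$. Maximality forces equality, and minimality gives (b). □

**Corollary 4.1.** If $x_0$ is a proper solution to Problem P and Slater's constraint qualification holds, then $f(x_0)\in D(s_\lambda)\cap\Delta$ for some $\lambda\in N^*$.

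**Proof.** Combine Theorems 3.1 and 4.1. □

## 5. Relation to Scalarization

When $Z$ is finite-dimensional, the weights of the classical proof can be recovered from the same construction.

**Proposition 5.1.** Under the assumptions of Theorem 3.1, let $Z=R^k$. There are $\mu\in R^k$, strictly positive on $M\setminus\{0\}$, and $\lambda\in N^*$ such that

$$\langle\mu,f(x)\rangle+\langle\lambda,g(x)\rangle\ge\langle\mu,f(x_0)\rangle,\qquad\text{for all }x\in X.$$

**Proof.** Apply Lemma 2.1 to $K$ instead of $E$, and write $p=(\mu,\lambda)$. From $p\in K^*$, we get the inequality, together with $\mu\in M^*$ and $\lambda\in N^*$. If $a\in M$ and $\langle\mu,a\rangle=0$, the lemma gives $(-a,0)\in K$, so $a=0$ by (3). □

In general, Theorem 3.1 applies to problems for which such weights do not exist.

**Example 5.1.** Let $Z$ be the space of all real sequences, with the product topology, and let $M$ be the cone of nonnegative sequences. A continuous linear functional on $Z$ depends on finitely many coordinates, so none is strictly positive on $M\setminus\{0\}$. Take

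$$X=[-1,1],\quad N=R_+,\quad f(x)=(0,x,x,\dots),\quad g(x)=-x,\quad e=(1,0,0,\dots).$$

For $x_0=0$, we have $Q=M$, so $x_0$ is proper. Also $g(1)<0$, and Theorem 3.1 applies. Indeed,

$$L(x,s_\lambda)=(-\lambda x,x,x,\dots),$$

and $(0,s_\lambda)$ is a saddle point exactly when $\lambda>0$.

Here $E=R_+^2$. The vector $(1,0)$ belongs to $E^*$, but it gives $\lambda=0$. Thus, an arbitrary nonvertical supporting hyperplane of $E$ does not suffice, whereas the one selected by Lemma 2.1 does.
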